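# Convex Surrogate Losses for Policy Learning Are as Large as the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters a convex loss on single transitions needs if minimising it is to yield optimal decisions in a Markov decision process with $S$ states and two actions. For an optimal policy the answer is $\Theta(S^2)$, the size of the transition model, at every horizon of at least two. For choosing between two actions at one state it is $\Theta(S)$ at horizons two and three, and $\Theta(S^2)$ from horizon four onwards. The lower bounds require no smoothness of the loss and no regularity of the link.

## 1. Introduction

We study *surrogate losses* for reinforcement learning. A surrogate charges a parameter vector a loss on each observed transition, and a *link* turns the parameter into a decision (see §2.1). Supervised learning is largely done this way, since a consistent convex surrogate reduces learning to stochastic gradient descent. In a Markov decision process one can always obtain such a surrogate by fitting the whole transition model with square loss and letting the link do the planning. Model-free algorithms keep far fewer numbers, but they do not minimise a fixed loss on single transitions.

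Can a consistent convex surrogate be model-free, in the sense of having $o(S^2)$ parameters? We show that it cannot, even when it is asked only for a policy and never for a value. We also find the exact horizons at which the obstruction appears.

### 1.1. Previous Work

Temporal difference learning is not gradient descent (Barnard, 1993), and the squared temporal difference error has the wrong minimiser unless each state is sampled twice (Baird, 1995). Finding a true stochastic gradient method is a long-standing goal (Liu et al., 2015; Sutton & Barto, 2018, Chapter 11). The known remedies use saddle points (Liu et al., 2015; Dai et al., 2018) or losses on pairs of transitions (Feng et al., 2019). The failure of particular objectives leaves open whether some other loss, with a few auxiliary parameters per state, could succeed. In the different setting of losses on whole trajectories, Laha et al. (2025) rule out a class of smooth convex surrogates.

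The least dimension of a consistent convex surrogate was introduced by Ramaswamy & Agarwal (2016) as the *convex calibration dimension*. Their lower bound, extended by Finocchiaro et al. (2021), observes that a surrogate of dimension $d$ gives the same answer along a flat of codimension $d$ through each distribution. For our problem this yields at most a linear bound in $S$ at any fixed horizon, finite or infinite. Once the action values are fixed, the Bellman equations cut out a flat of codimension $O(S)$ on which the correct answers do not change.

The closest work in technique is that of Jia (2026), who goes beyond single flats to determine the elicitation complexity of central moments. Jia uses dual coordinates transverse to the flats, and our Proposition 5 and inequality (5) are close relatives of Lemma 7 of that paper. The targets there are real-valued and the minimisers unique. A decision constrains a surrogate much less, since the correct answer changes only where actions are tied.

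### 1.2. Key Contribution and Significance

We consider *control*, which asks for an optimal action at every state, and *comparison*, which asks for the better action at one state when a fixed policy is followed afterwards. The least dimension $d$ of a consistent convex surrogate depends on the horizon $H$ as follows.

| | $H=1$ | $H=2,3$ | $4\le H\le\infty$ |
|---|---|---|---|
| Control | $d=S$ | $\frac{S(S-2)}8\le d\le 2S^2$ | $\frac{S(S-2)}8\le d\le 2S^2$ |
| Comparison | $d=1$ | $\frac{S-2}2\le d\le 2S+2$ | $\frac{(S-8)^2}{16}\le d\le 2S^2$ |

The two quadratic lower bounds (Theorems 7 and 9) are the main contribution. The second shows that a single bit of output can cost as many parameters as the model, up to a constant. It also holds for non-convex losses built from the usual operations (Corollary 10). We know of no earlier superlinear bound for either task. Such bounds cannot be inferred from the difficulty of learning values: at horizon three the difference of two action values needs $\Omega(S^2)$ parameters, while its sign needs only $O(S)$ (§6).

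## 2. Formal Setup

The states are $1,\dots,S$ with $S\ge8$, and the actions are $0$ and $1$. A *model* $M$ assigns to each pair $(s,a)$ a joint distribution of a reward $r\in\{0,1\}$ and a next state $s'$. Write $R(s,a)$ for the mean reward and $P(s'\mid s,a)$ for the transition probabilities. An observation is $\omega=(s,a,r,s')$ with $(s,a)$ uniform, so its law is affine in $M$.

Fix a discount $\gamma\in(0,1]$. Put $Q_0=0$ and
$$Q_H(s,a)=R(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q_{H-1}(s',a').$$
Define $Q^0_H$ in the same way with $a'=0$ in place of the maximum. When $\gamma<1$ we also allow the limit $H=\infty$. In *control*, an answer $\pi\in\{0,1\}^S$ is correct if $\pi(s)$ maximises $Q_H(s,\cdot)$ for every $s$. In *comparison*, an answer $a\in\{0,1\}$ is correct if it maximises $Q_H^0(1,\cdot)$.

### 2.1. Surrogates

A *surrogate of dimension $d$* consists of a non-empty set $\Theta\subseteq\mathbb R^d$, a real-valued loss $\ell(\theta,\omega)$, and an arbitrary link $\psi$ from $\Theta$ to answers. It is *convex* if $\Theta$ and every $\ell(\cdot,\omega)$ are convex. Its risk and Bayes risk are
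$$L(\theta,M)=\mathbb E_M\,\ell(\theta,\omega),\qquad \underline L(M)=\inf_\theta L(\theta,M).$$
We assume that $\underline L$ is finite.

**Definition 1** *A surrogate is* Fisher consistent *if, for every $M$, the risk has a minimiser and $\psi$ maps every minimiser to a correct answer. It is* calibrated *if, for every $M$, the infimum of the risk over parameters with incorrect answers exceeds $\underline L(M)$. It is* consistent *if it has at least one of these two properties.*

Our lower bounds for convex surrogates need either property, and our constructions have both.

### 2.2. Flat Directions

Let $f$ be convex on an open convex subset of a Euclidean space $E$. Write $F_f(\xi)$ for the set of directions $\delta$ such that $f$ is affine on $[\xi-\varepsilon\delta,\xi+\varepsilon\delta]$ for some $\varepsilon>0$. For any subgradient $\sigma\in\partial f(\xi)$, the *contact set*
$$C=\{\xi' : f(\xi')=f(\xi)+\sigma\cdot(\xi'-\xi)\}$$
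is convex, and $\sigma$ is a subgradient at each of its points. Moreover $\delta\in F_f(\xi)$ if and only if $\xi\pm\varepsilon\delta\in C$ for some $\varepsilon>0$. Hence $F_f(\xi)$ is a subspace, and $f$ is affine on a neighbourhood of $\xi$ in $\xi+F_f(\xi)$.

The *rank of $f$ along a subspace $Z$* is
$$\rho_Zf(\xi)=\dim Z-\dim\bigl(Z\cap F_f(\xi)\bigr).$$
It takes the place of the rank of a Hessian. It does not decrease when $Z$ is enlarged, and it is unchanged if $f$ is restricted to an affine subspace containing $\xi+Z$.

We say that $f$ *separates* a function $J$ if $f$ is not affine on any segment at whose endpoints $J$ has strictly opposite signs. Zeros of $J$ are called *ties*. Standard facts about convex functions can be found in Rockafellar (1970).

## 3. The Rank of the Bayes Risk

The Bayes risk does not depend on how a loss is parametrised, and its slopes supply a canonical parametrisation (Reid et al., 2012). We use the first fact to remove $\Theta$ and $\psi$ from the problem. We then use the second on one subspace at a time.

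### 3.1. From Surrogates to Convex Functions

Let $\xi\mapsto M_\xi$ be an affine family of models indexed by an open convex set $U\subseteq E$. Put $f(\xi)=-\underline L(M_\xi)$, which is convex.

Suppose $f$ is affine on a segment. The excess risk $L-\underline L$ of any parameter at the midpoint is then the average of its excess risks at the endpoints, and these are non-negative. So a minimiser at the midpoint is a minimiser at both endpoints, and a parameter with small excess risk at the midpoint has small excess risk at both. Either form of consistency now gives the following (compare Frongillo & Kash, 2021).

**Proposition 2** *If the surrogate is consistent and $f$ is affine on $[\xi,\xi']$, then some answer is correct for both $M_\xi$ and $M_{\xi'}$.*

Next suppose the surrogate is convex and $d<\dim E$. Exhaust the relative interior of $\Theta$ by increasing compact convex sets $\Theta_n$, and let $f_n$ be the negative Bayes risk over $\Theta_n$. A convex function has the same infimum on $\Theta$ as on its relative interior. Thus $f_n\to f$ pointwise, and hence locally uniformly.

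Fix $\xi$ and let $\theta_n$ minimise its risk on $\Theta_n$. By the subgradient sum rule there are $\sigma_\omega\in\partial\ell(\theta_n,\omega)$ with
$$(\mathbb E_{M_\xi}\sigma_\omega)\cdot(\theta-\theta_n)\ge0\qquad\text{for all }\theta\in\Theta_n.$$
The same inequality certifies that $\theta_n$ is optimal for every $\xi'$ with $\mathbb E_{M_{\xi'}}\sigma_\omega=\mathbb E_{M_\xi}\sigma_\omega$. These are $d$ affine conditions, so $f_n$ is affine on $U\cap(\xi+T_n)$ for a subspace $T_n$ of codimension $d$. A subsequence of the $T_n$ converges to some $T$, and $f$ is affine on $U\cap(\xi+T)$. This is the flat bound of Ramaswamy & Agarwal (2016) in the form we need.

**Proposition 3** *For a convex surrogate of dimension $d$, $\rho_Ef\le d$ throughout $U$.*

### 3.2. Eliminating Curved Directions

Let $f(w,z)$ be any convex function near a point $(w_0,z_0)\in W\oplus Z$ at which $F_f\cap W=\{0\}$. For a small closed ball $B\subset W$ centred at $w_0$ and a slope $c\in W$, define the convex function
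$$g_c(z)=\min_{w\in B}\{f(w,z)-c\cdot w\}.\tag{1}$$
If $W=\{0\}$ this is just $f$ and the conclusions below are trivial, so assume otherwise.

We first choose $c$ so that the minimisers are interior to $B$. Put $h=f(\cdot,z_0)$ and let $K$ be the compact convex hull of $\{(w,h(w)):w\in\partial B\}$. Suppose $K$ met the ray $\{w_0\}\times(-\infty,h(w_0)]$. Then Jensen's inequality would be an equality for a representation of $w_0$ by boundary points with positive weights. So $h$ would be affine on a non-trivial polytope with $w_0$ in its relative interior, contrary to assumption.

The ray and $K$ can therefore be strictly separated. The separating hyperplane is not vertical, since $w_0\in\operatorname{conv}\partial B$. It provides $c$ with
$$h(w_0)-c\cdot w_0<\min_{w\in\partial B}\{h(w)-c\cdot w\}.$$
This inequality persists under small changes of $c$ and $z_0$, and it keeps all minimisers in (1) interior.

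If $g_c$ is affine on $[z,z']$, join a minimiser at $z$ to one at $z'$. Along the resulting segment $f-c\cdot w$ is at most $g_c$ by convexity, and at least $g_c$ by definition. So $f$ is affine on it.

Finally fix $z$, let $w$ be an extreme point of the compact convex set of minimisers, and take $(\eta,\zeta)\in F_f(w,z)$. For some $\kappa$ and all small $|t|$,
$$g_c(z+t\zeta)\le f(w+t\eta,z+t\zeta)-c\cdot(w+t\eta)=g_c(z)+t\kappa .$$
Convexity of $g_c$ forces equality, so $\zeta\in F_{g_c}(z)$. If $\zeta=0$ then the points $w\pm t\eta$ are minimisers, so $\eta=0$. Thus projection onto $Z$ maps $F_f(w,z)$ injectively into $F_{g_c}(z)$. Counting dimensions gives part (b) below.

**Proposition 4** *Suppose $F_f(w_0,z_0)\cap W=\{0\}$. There are a non-empty open set of slopes $c$ and a convex neighbourhood of $z_0$ on which the following hold.*

*(a) Every segment on which $g_c$ is affine is the projection of a segment on which $f$ is affine.*

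*(b) Every $z$ has a minimiser $w$ in (1) such that, for all subspaces $Z'\subseteq Z$,*
$$\rho_{W\oplus Z'}f(w,z)\ge\dim W+\rho_{Z'}g_c(z).$$

### 3.3. Transporting Flat Directions

Now let $f(z,v)$ be convex on an open convex subset of $Z\times V$, and let $j$ be the maximum of $\rho_Zf$. We show that one fixed subspace of $Z$ is flat for a whole open set of $v$.

Move a point of rank $j$ to the origin. Write $Z=W\oplus Z_1$ with $Z_1=F_f(0)\cap Z$, and eliminate $W$ to obtain $g_c(y,v)$ with $y\in Z_1$. Since $\dim W=j$ is the maximal rank, Proposition 4(b) gives $\rho_{Z_1}g_c=0$. Hence, on a product neighbourhood, $g_c$ is affine in $y$.

Its slope in $y$ cannot depend on $v$. Indeed, mollifying in $v$ gives a smooth convex function whose Hessian has zero $yy$ block. Being positive semidefinite, the Hessian also has zero $yv$ block. Letting the mollifier shrink, we obtain
$$g_c(y,v)=\alpha(c)\cdot y+g_c(0,v).\tag{2}$$

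The function $\alpha$ is Lipschitz, because (1) is Lipschitz in $c$. Fix a slope $c$ at which $\alpha$ is differentiable, and put $A=\mathsf D\alpha(c)^\top$. By conjugate duality, the set of minimisers in (1) is the negative of the superdifferential of $g_c$ with respect to $c$. By (2), the minimisers at $(y,v)$ are therefore those at $(0,v)$ translated by $-Ay$.

Let $w$ be the minimiser at $(0,v)$ supplied by Proposition 4(b). Then
$$f(w-Ay,y,v)=g_c(y,v)+c\cdot(w-Ay)$$
is affine in $y$. So $F_f(w,0,v)\cap Z$ contains $T=\{(-Ay,y):y\in Z_1\}$, which has codimension $j$. It equals $T$, because the rank there is at least $\dim W=j$. We have proved the following.

**Proposition 5** *If $j$ is the maximum of $\rho_Zf$, there are a subspace $T\subseteq Z$ of codimension $j$ and a non-empty open set of $v$, each of which has a $z$ with $F_f(z,v)\cap Z=T$.*

## 4. Control

We show that each decision with one step of lookahead over $k$ states forces rank $k/2$ in that decision's own variables. We then show that these ranks add.

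### 4.1. One Decision

Let $J=x\cdot v-t$ with $x,v\in\mathbb R^k$. Suppose $f(x,t,v)$ is convex near a tie and separates $J$. Let $Z$ be the space of $(x,t)$ directions, and let $Z_v=\{(\delta,\delta\cdot v):\delta\in\mathbb R^k\}$ consist of those that preserve $J$. We seek a point with $\rho_Zf\ge k/2$.

*Reduction to a function that is flat on ties.* Let $j$ be the maximum of $\rho_{Z_v}f$ over ties, attained at $(x_0,t_0,v_0)$. The affine change of variables
$$x'=x-x_0,\qquad v'=v-v_0,\qquad t'=t-x_0\cdot v-x'\cdot v_0$$
preserves $Z$ and the form of $J$, so we may take this tie to be the origin. Let $W$ be a complement of $F_f(0)\cap Z_0$ in $Z_0$. After rotating $x$ and $v$ together, $W$ is spanned by the first $j$ coordinates of $x$. If $j=k$ we are done.

Otherwise set the first $j$ coordinates of $v$ to zero, so that $J$ no longer depends on $W$, and eliminate $W$. This gives a convex function $g(x,t,v)$ near the origin, where now $x,v\in\mathbb R^l$ with $l=k-j$. By Proposition 4(a), $g$ separates $x\cdot v-t$. By Proposition 4(b) and the maximality of $j$, $g$ has rank zero along $Z_v$ at every tie. Thus
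$$x\mapsto g(x,x\cdot v,v)\text{ is affine for each }v.\tag{3}$$
By Proposition 4(b) again, it suffices to find a point at which $g$ has rank at least $l/2$ in the $(x,t)$ directions, since $j+l/2\ge k/2$.

*The change of slope across a tie reveals $v$.* Choose $\varepsilon>0$ so that the set $\{|x|\le\varepsilon,\ |t|\le\varepsilon^2,\ |v|\le\varepsilon\}$ is interior to a compact convex subset $K$ of the domain of $g$. Put $\tau=\varepsilon^2/4$. Separation gives
$$\kappa(v):=g(0,\tau,v)+g(0,-\tau,v)-2g(0,0,v)>0.$$
Take any subgradients at $(0,\pm\tau,v)$, with $(x,t)$ components $(a_\pm,b_\pm)$. For $|x|\le\varepsilon$,
$$\begin{aligned}
g(x,x\cdot v,v)&\ge g(0,\tau,v)+a_+\cdot x+b_+(x\cdot v-\tau),\\
g(-x,-x\cdot v,v)&\ge g(0,-\tau,v)-a_-\cdot x-b_-(x\cdot v-\tau).
\end{aligned}$$
By (3) the left sides sum to $2g(0,0,v)$. Write $a=a_+-a_-$ and $b=b_+-b_-$. Adding the inequalities and maximising over $x$ gives $\varepsilon|a+bv|+\kappa(v)\le b\tau$. Hence
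$$b\ge\kappa(v)/\tau>0,\qquad |-a/b-v|\le\varepsilon/4.\tag{4}$$

*Lipschitz choices of slope.* For $\lambda>0$ let $\Pi(\eta)$ minimise $g(\xi)+|\xi-\eta|^2/(2\lambda)$ over $\xi\in K$. This proximal map is 1-Lipschitz, and $|\Pi(\eta)-\eta|=O(\lambda)$ uniformly on $K$. For $|v|\le\varepsilon$ put
$$\xi_\pm(v)=\Pi(0,\pm\tau,v),\qquad \sigma_\pm(v)=\frac{(0,\pm\tau,v)-\xi_\pm(v)}{\lambda}.$$
These maps are Lipschitz. For small $\lambda$ the points $\xi_\pm(v)$ are interior to $K$, so $\sigma_\pm(v)\in\partial g(\xi_\pm(v))$.

Form $a(v)$ and $b(v)$ from $\sigma_\pm(v)$ as above, and set $\phi=-a/b$. For small enough $\lambda$ we have $b(v)>0$ and $|\phi(v)-v|\le\varepsilon/2$ for all $|v|\le\varepsilon$. Otherwise, since $\partial g$ is bounded on $K$ and has a closed graph, a limit of violations as $\lambda\to0$ would contradict (4). Fix such a $\lambda$. Then $\phi$ is Lipschitz.

For $|w|\le\varepsilon/2$, the map $v\mapsto w+v-\phi(v)$ sends the ball of radius $\varepsilon$ into itself. By Brouwer's theorem it has a fixed point, so $w$ is in the image of $\phi$. That image thus has positive measure. By Rademacher's theorem and the area formula (Evans & Gariepy, 1992), there is an interior point $v$ at which both $\sigma_\pm$ are differentiable and $\mathsf D\phi$ has rank $l$. For one of the two signs, the $(x,t)$ component of $\sigma_\pm$ then has a derivative of rank at least $l/2$. Keep that sign and drop the subscript.

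*Slopes move orthogonally to flat directions.* Let $\delta\in F_g(\xi(v))$, scaled so that $g$ is affine between $\xi(v)\pm\delta$. Then $\sigma(v)$ is a subgradient at both endpoints. Monotonicity of $\partial g$ gives
$$\bigl|(\sigma(v')-\sigma(v))\cdot\delta\bigr|\le(\sigma(v')-\sigma(v))\cdot(\xi(v')-\xi(v))=O(|v'-v|^2).\tag{5}$$
So $\delta$ is orthogonal to the range of $\mathsf D\sigma(v)$. This imposes at least $l/2$ independent conditions on flat $(x,t)$ directions, as required.

**Proposition 6** *If $f(x,t,v)$ is convex near a tie and separates $x\cdot v-t$, where $x,v\in\mathbb R^k$, then at some point its rank in the $(x,t)$ directions is at least $k/2$.*

### 4.2. Many Decisions

Take $m$ decision states, $k$ reward states and an absorbing sink, so that $S=m+k+1$. In all our families, unspecified rewards are zero and unassigned transition probability goes to the sink.

At decision state $i$, action 0 has mean reward $t_i\in(0,1)$, and action 1 moves to reward state $l$ with probability $X_{il}\in(0,1/S)$. At reward state $l$ both actions have mean reward $v_l\in(0,1)$. No action has both a random reward and a random next state, so the family is affine. With $x_i=\gamma X_{i\cdot}$, every $H\ge2$ gives
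$$Q_H(i,1)-Q_H(i,0)=J_i:=x_i\cdot v-t_i .$$
By Proposition 2, the negative Bayes risk of a consistent surrogate separates every $J_i$.

We claim that any convex $f$ which separates $J_1,\dots,J_m$ near a common tie has total rank at least $mk/2$ somewhere. The case $m=0$ is trivial. For the induction step, fix $x_2,\dots,x_m$ at the common tie and impose $t_i=x_i\cdot v$ for $i\ge2$. This is an *affine* subspace with coordinates $(x_1,t_1,v)$. Proposition 6 gives a point $\xi$ on it and a space $W$ of $(x_1,t_1)$ directions with
$$\dim W\ge k/2,\qquad W\cap F_f(\xi)=\{0\}.$$

Return to the full space. Let $(x_1,t_1)$ vary from its value at $\xi$ only along $W$, and eliminate $W$. The result $g$ is a convex function of $v$ and the $(x_i,t_i)$ with $i\ge2$, defined near a common tie of $J_2,\dots,J_m$. It separates these functions by Proposition 4(a). By induction it has rank at least $(m-1)k/2$ somewhere, and Proposition 4(b) proves the claim.

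Proposition 3 now gives $d\ge mk/2$. Choosing $m$ and $k$ as equal as possible yields our first main result.

**Theorem 7** *For $2\le H\le\infty$, every consistent convex surrogate for control has dimension at least $S(S-2)/8$.*

Taking $m=1$ instead gives $d\ge(S-2)/2$ for comparison at every $H\ge2$.

## 5. Comparison

With a longer horizon, one decision is enough to force quadratic dimension. Take the start state 1, three layers of sizes $k,n,k$, and a sink, so that $S=2k+n+2$. The two actions agree everywhere except at state 1.

At state 1, action 0 has mean reward $\gamma^3t$, and action 1 moves to state $h$ of the first layer with probability $u_h$. From there the process moves to middle state $i$ with probability $Y_{ih}$, and then to state $l$ of the last layer with probability $X_{il}$. That state has mean reward $v_l$. Let the entries of $u,X,Y$ range over $(0,1/S)$, and those of $v,t$ over $(0,1)$. This family is affine. For $H\ge4$,
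$$Q^0_H(1,1)-Q_H^0(1,0)=\gamma^3J,\qquad J=p\cdot q-t,\quad p=Yu,\quad q=Xv.$$

Let $\Sigma$ be the set of ties. At $\xi\in\Sigma$ define two spaces of directions, the first changing only $X$ and the second only $Y$:
$$\mathcal X(\xi)=\{\delta X:p^\top\delta X=0\},\qquad \mathcal Y(\xi)=\{\delta Y:q^\top\delta Y=0\}.$$
Both vary continuously, since $p,q\ne0$. Moving along either one stays in $\Sigma$ and leaves that space unchanged.

Suppose $f$ is convex and separates $J$, and that $\rho_{\mathcal X}f\le d$ and $\rho_{\mathcal Y}f\le d$ on a non-empty relatively open set $O\subseteq\Sigma$. Consider the changes in $q$ and $p$ that flat directions can produce:
$$\mathcal Q(\xi)=\{\delta X\,v:\delta X\in F_f(\xi)\cap\mathcal X(\xi)\},\qquad
\mathcal P(\xi)=\{\delta Y\,u:\delta Y\in F_f(\xi)\cap\mathcal Y(\xi)\}.$$

*The two spaces are orthogonal.* For flat $\delta X$ and $\delta Y$ as above,
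$$J(\xi+\varepsilon\,\delta X\pm\varepsilon\,\delta Y)=\pm\varepsilon^2(\delta Y\,u)\cdot(\delta X\,v).$$
For small $\varepsilon$, $f$ is affine between these two points. Separation forces the inner product to vanish, so
$$\dim\mathcal P(\xi)+\dim\mathcal Q(\xi)\le n.\tag{6}$$

*The space $\mathcal Q$ is large at some point.* Let $j\le d$ be the maximum of $\rho_{\mathcal X}f$ on $O$, attained at $\xi_0$. Fix $u$ and $Y$ there, let $X\in X_0+\mathcal X(\xi_0)$ and $v$ vary, and put $t=p^\top X_0v$. This is an affine subspace of ties. Apply Proposition 5 to a neighbourhood of $\xi_0$ in it that lies within $O$. We obtain a subspace $T\subseteq\mathcal X(\xi_0)$ of codimension $j$, and an open set of $v$, each occurring at a point of $O$ where $F_f\cap\mathcal X=T$.

Choose a basis $v^1,\dots,v^k$ of $\mathbb R^k$ in that open set. Let $N_i$ be the orthogonal complement of $Tv^i$ in $p^\perp$. The spaces $\{\nu(v^i)^\top:\nu\in N_i\}$ lie in $\mathcal X(\xi_0)$, are orthogonal to $T$, and are linearly independent. Hence $\sum_i\dim N_i\le j$. So there is a point $\xi_1\in O$ with $F_f(\xi_1)\cap\mathcal X(\xi_1)=T$ and
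$$\dim\mathcal Q(\xi_1)\ge n-1-d/k.\tag{7}$$

*It remains large nearby.* Let $W$ be a complement of $T$ in $\mathcal X(\xi_1)$, and fix a non-zero $\delta\in T$. For $\xi\in O$ near $\xi_1$, the orthogonal projection $E_\xi$ of $W\oplus\mathbb R\delta$ onto $\mathcal X(\xi)$ has dimension $j+1$. There is an $\varepsilon>0$, independent of $\xi$, such that the closed $\varepsilon$-ball about $\xi$ in $\xi+E_\xi$ lies in $O$. Since the rank is at most $j$, each point of this ball has a non-zero flat direction in $E_\xi$.

Intersect the ball with the contact set of a subgradient at $\xi$. The result $C$ is compact and convex, and the flat directions show that its extreme points all lie on the sphere. By the theorems of Minkowski and Carathéodory, $\xi=\mu e+(1-\mu)e'$ with $e,e'\in C$, $|e-\xi|=\varepsilon$ and $\mu\ge1/(j+2)$. Then $C$ contains both $\xi+\mu(e-\xi)$ and
$$\xi-\mu(e-\xi)=\mu^2e+(1-\mu^2)e'.$$
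So $f$ is affine between $\xi\pm\delta_\xi$ for some $\delta_\xi\in E_\xi$ of length $\varepsilon/(j+2)$.

By continuity of $f$, every limit of the $\delta_\xi$ as $\xi\to\xi_1$ lies in $F_f(\xi_1)\cap(W\oplus\mathbb R\delta)=\mathbb R\delta$. Suitable multiples of $\delta_\xi$ therefore converge to $\delta$. Apply this to elements of $T$ whose images form a basis of $\mathcal Q(\xi_1)$. Linear independence is an open condition, so (7) holds on a relatively open neighbourhood $O'\subseteq O$ of $\xi_1$.

Now repeat the argument for (7) inside $O'$, exchanging $(X,v)$ with $(Y,u)$. It gives a point of $O'$ at which also $\dim\mathcal P\ge n-1-d/k$. There (6) reads $2(n-1-d/k)\le n$, which proves the next proposition.

**Proposition 8** *If a convex $f$ separates $J$, and its ranks along $\mathcal X$ and $\mathcal Y$ are at most $d$ on a non-empty relatively open subset of $\Sigma$, then $d\ge k(n-2)/2$.*

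Propositions 2 and 3 supply these hypotheses for a consistent convex surrogate. Taking $k=\lfloor S/4\rfloor$ makes $n-2\ge(S-8)/2$ and gives our second main result.

**Theorem 9** *For $4\le H\le\infty$, every consistent convex surrogate for comparison has dimension at least $(S-8)^2/16$.*

### 5.1. Implications for Non-Convex Losses

Convexity of the loss entered only through the rank bound. Call a surrogate *tame* if $\Theta$ and $\ell$ are definable in an o-minimal expansion of the real field. This covers finite formulas built from arithmetic, comparisons, $\exp$ and $\log$ (Wilkie, 1996), and so includes networks with rectified linear, sigmoid or softmax units. The link remains arbitrary.

We use three standard facts (van den Dries, 1998). Definable families of non-empty sets have definable selections. Definable maps on open sets are $C^1$ on a dense open subset. Definable maps do not increase dimension.

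Let a tame surrogate be Fisher consistent. Select a minimiser $\theta(\xi)$ definably on $\Sigma$, which is the graph of a polynomial over an open box. The slope $\sigma(\xi)$ of the affine function $\xi'\mapsto-L(\theta(\xi),M_{\xi'})$ is a subgradient of $f$ at $\xi$. Its values lie in a definable image of $\Theta$. So on a non-empty open part of $\Sigma$ it is $C^1$, with derivative of rank at most $d$.

Along $\xi+\mathcal X(\xi)$, the projection of $\sigma$ onto $\mathcal X(\xi)$ is a continuous selection of subgradients of the restricted function. It is therefore the gradient. Shrink the open set so that the corresponding Hessian has constant rank $j\le d$. The level set of the gradient through $\xi$ is then locally a manifold of codimension $j$. It is also a contact set, hence convex, so near $\xi$ it is an open piece of an affine subspace. Thus $\rho_{\mathcal X}f\le d$. After shrinking again the same holds for $\mathcal Y$, and Propositions 2 and 8 apply.

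**Corollary 10** *For $4\le H\le\infty$, every Fisher consistent tame surrogate for comparison has dimension at least $(S-8)^2/16$.*

Since $Q_H=Q^0_H$ on this family, the same bound holds for control.

## 6. Designing Losses

It remains to prove the upper bounds. Every coordinate of $P$ and $R$ has an unbiased estimate from one observation. For example, $2S\,\mathbb 1\{s=i,a=0,s'=l\}$ estimates $P(l\mid i,0)$.

Let $b$ be a linear function of $(P,R)$ with unbiased estimate $\hat b(\omega)$, and let $\Theta$ be its set of possible values. The loss $|\theta-\hat b(\omega)|^2$ has excess risk $|\theta-b|^2$. If the relevant differences of action values are continuous functions of $b$, the plug-in link makes this loss both Fisher consistent and calibrated. Taking all free coordinates of $(P,R)$ gives dimension $2S^2$ for both tasks at every horizon.

At $H=1$ the reward differences suffice, giving dimension $S$ for control and 1 for comparison. Both are optimal. Fix all transitions, put $R(s,0)=1/2$, and let the relevant $R(s,1)$ vary. At the common tie Proposition 2 leaves no non-zero flat direction, so Proposition 3 gives the matching bound.

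Comparison at $H\in\{2,3\}$ admits a smaller loss than fitting the model. Let $P_0$ and $R_0$ be the transition matrix and reward vector of action 0. Let $\Delta R$ and $\Delta P$ be the differences in mean reward and next-state distribution between actions 1 and 0 at state 1. With $b=(\Delta R,\Delta P,R_0)\in[-1,1]^{2S+1}$, the difference of action values at $H=3$ is
$$G(b,P_0)=\Delta R+\gamma\,\Delta P\cdot R_0+\gamma^2\,\Delta P\cdot P_0R_0 .$$
At $H=2$ the last term is omitted. For $(c,\beta)\in[-1,1]\times[-1,1]^{2S+1}$ define
$$\ell(c,\beta,\omega)=\Lambda\bigl(c^2+|\beta-\hat b(\omega)|^2\bigr)-c\,G\bigl(\beta,\hat P_0(\omega)\bigr),\qquad \psi(c,\beta)=\mathbb 1\{c>0\}.\tag{8}$$
The last term of the loss is one of finitely many polynomials on a cube. So for a large enough constant $\Lambda$, every $\ell(\cdot,\cdot,\omega)$ is strongly convex.

Since $G$ is affine in $P_0$, the risk equals $\Lambda(c^2+|\beta-b|^2)-cG(\beta,P_0)$ up to a constant. Its gradient at $(0,b)$ is $(-G(b,P_0),0)$. If $G(b,P_0)>0$, convexity shows that every parameter with $c\le0$ has at least the risk of $(0,b)$, while a small positive $c$ does strictly better. The case $G(b,P_0)<0$ is symmetric, and at a tie both answers are correct. This completes the table.

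**Proposition 11** *For $H\in\{2,3\}$, (8) is a convex surrogate for comparison of dimension $2S+2$ that is both Fisher consistent and calibrated.*

No such loss can report the difference itself at $H=3$. With two layers of $k$ states after the start, so that $S=2k+2$, that difference is a constant multiple of $u^\top Xv$. Fisher consistency for this number makes it constant along flat directions, by the argument for Proposition 2. Apply Proposition 5 with $X$ in the role of $z$ and $(u,v)$ in the role of $v$. The subspace $T$ is orthogonal to $uv^\top$ for an open set of pairs, so $T=\{0\}$ and $d\ge k^2$. The loss (8) escapes this bound because its estimate of $b$ has to be exact only at ties.

## 7. Conclusion

A convex loss on single transitions that is consistent for optimal control must have as many parameters as the transition model, up to a constant factor. The same is true for comparing two actions from horizon four onwards, while shorter horizons admit a convex loss of linear size. The lower bounds extend to $A>2$ actions by duplicating an action, but we have not determined where the control dimension then lies between $S^2$ and $S^2A$. They also concern exact consistency, and leave open how the dimension falls when a fixed amount of suboptimality is allowed.
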